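# A Short Regret Analysis of HIN-Assisted Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HUCB algorithm of Zhang, Xie, and Lui runs one base bandit algorithm for each meta-path of a heterogeneous information network (HIN) and combines them through an exponential-weights master. Its main guarantee bounds the regret by a weighted average of the base regrets plus $O(\sqrt{Tn\ln n})$, for $n$ meta-paths and $T$ rounds. We derive this guarantee from one deterministic inequality, which says that the observed reward alone limits the growth of the total weight. The proof needs no quadratic expansion and no second-moment estimate. It gives a smaller constant and covers twice the parameter range of the original argument. We also make precise two conditions on which the original argument relies: the tuning parameter is bounded, and base regrets are measured during the HUCB run. Counterexamples show that the printed statement is false if either is dropped.

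**CCS Concepts:** • Theory of computation → Online learning algorithms.

**Additional Key Words and Phrases:** Contextual bandit, heterogeneous information network, exponential weights

## 1 INTRODUCTION

A contextual bandit algorithm learns what to recommend from the feedback on its own recommendations. When users and items are linked by several kinds of relations, it must also learn which relation is useful. The HUCB algorithm [10] assigns a base algorithm to each of $n$ meta-paths and lets a master choose among them. The master has exploration rate $\gamma$ and learning rate $\eta$. For the tuning

$$
\eta=\frac{k\gamma}{n},\qquad \gamma=\min\left\{1,\sqrt{\frac{n\ln n}{Tk((e-2)k+1)}}\right\}, \tag{1}
$$

the main result of [10], its Theorem 5, states that

$$
R(T)\le \sum_p w_*^pR^p(T)+2\sqrt{\frac{(e-2)k+1}{k}}\sqrt{Tn\ln n}. \tag{2}
$$

Here $w_*$ is the user's preference over meta-paths, and $R^p(T)$ bounds the regret of base $p$.

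The proof in [10] follows the classical analysis of Exp3 [5]. It expands the exponential to second order, evaluates the first moment of the reward estimates, bounds their second moment, and charges the resulting sum to the best base. We show that these steps can be omitted. The probability reserved for exploration already offsets the curvature of the exponential, in every round and for every outcome.

Our contributions are the following.

- We give a short, self-contained proof of (2), with a smaller constant, for arbitrary base algorithms and all $0<k\le2$ (Theorem 2). The whole proof is Section 5.1, and it uses no other result.
- We show that (2) cannot be proved exactly as printed (Section 4). First, [10] allows every $k$, although its argument needs $k\le1$, and (2) fails for all large $k$. Second, that argument needs $R^p(T)$ to bound the regret of base $p$ *during the HUCB run*, but [10] substitutes a bound for the base run alone. With this substitution, (2) fails for every fixed $k$.
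- We give a valid explicit value of $R^p(T)$ for linear rewards without hidden features (Theorem 3). We do not reprove the stand-alone analysis of hidden features in [10].

Section 2 fixes the model, and Section 3 describes the algorithm and states the bounds. Section 4 gives the counterexamples, and Section 5 contains the proofs. Sections 6 and 7 discuss earlier work and conclude.

## 2 PROBLEM FORMULATION

We first describe the interaction and then define the regret of a base algorithm.

### 2.1 Contextual Bandit

Fix a user, whose index we omit. In round $t=1,\dots,T$, the agent sees a finite set of arms $\mathcal A_t$ with unit context vectors $\mathbf x_{a,t}\in\mathbb R^d$. It plays $a_t\in\mathcal A_t$ and receives $r_t\in[0,1]$. The proof in [10, Section 6.1] uses the same range of rewards.

Let $\mathcal H_t$ be the history just before the agent's random choice in round $t$. The mean rewards $\mu_t:\mathcal A_t\to[0,1]$ are $\mathcal H_t$-measurable, and $\mathbb E[r_t\mid\mathcal H_t,a_t]=\mu_t(a_t)$. With $\mu_t^*=\max_a\mu_t(a)$, the regret is

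$$
R(T)=\mathbb E\sum_{t=1}^T\bigl(\mu_t^*-r_t\bigr).
$$

### 2.2 HIN-assisted Contextual Bandit

A HIN is a graph with typed nodes and edges. A meta-path is a sequence of node types, such as user→arm→category→arm. We are given $n\ge2$ meta-paths. In round $t$, the base algorithm of meta-path $p$ recommends an $\mathcal H_t$-measurable arm $a_t^p\in\mathcal A_t$.

The user's preference is a probability vector $w_*$. Each meta-path has a benchmark reward $b_t^p$, and

$$
\sum_p w_*^p\,b_t^p=\mu_t^*. \tag{3}
$$

In [10], $b_t^p$ is the mean reward of the optimal arm under meta-path $p$, and (3) is the starting identity of the analysis. The choice $b_t^p=\mu_t^*$ always satisfies (3).

**Definition 1 (Base regret bound).** A regret bound for base $p$ is a number $R^p(T)$ such that, during the HUCB run,

$$
\mathbb E\sum_{t=1}^T\bigl(b_t^p-\mu_t(a_t^p)\bigr)\le R^p(T).
$$

The $w_*$-average of the left side is the expectation of the term $(A_1)$ in [10, Section 6.1].

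## 3 ALGORITHM & THEORETICAL ANALYSIS

We recall the two layers of HUCB and then state the guarantees.

### 3.1 Base Bandit Algorithms

Theorem 2 allows any base algorithms, including the user-centric and arm-centric ones of [10], with or without hidden features. Our other results concern the arm-centric algorithm without hidden features, which we call the *linear base*.

Let $S_{p,t}$ be the row-normalized PathSim similarity [9] of meta-path $p$, and let $\beta\in(0,1)$. The linear base uses the features

$$
z_t(a)=\beta\,\mathbf x_{a,t}+(1-\beta)\sum_j S_{p,t}(a,j)\,\mathbf x_{j,t},
$$

which have norm at most one. It learns from the arms actually played:

$$
A_t=\lambda I+\sum_{\tau<t}z_\tau(a_\tau)z_\tau(a_\tau)^\top,\qquad
\hat\theta_t=A_t^{-1}\sum_{\tau<t}r_\tau z_\tau(a_\tau).
$$

It recommends an arm maximizing $z_t(a)^\top\hat\theta_t+\alpha_t\|z_t(a)\|_{A_t^{-1}}$, where $\alpha_t>0$ is a confidence radius. We say that the rewards *follow meta-path $p$* if $\mu_t(a)=z_t(a)^\top\theta$ for a fixed $\theta$.

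### 3.2 The Bandit Master

The master starts with $w_0^p=1/n$. Write $W_t=\sum_pw_t^p$. Round $t$ has three steps.

1. Draw $p_t$ with probabilities $\pi_t^p=(1-\gamma)\,w_{t-1}^p/W_{t-1}+\gamma/n$.
2. Play $a_t=a_t^{p_t}$ and pass $(a_t,r_t)$ to every base.
3. Let $I_t=\{p:a_t^p=a_t\}$ and $s_t=\sum_{p\in I_t}\pi_t^p$, and set

$$
l_t^p=\frac{r_t}{s_t}\,\mathbf 1\{p\in I_t\},\qquad w_t^p=w_{t-1}^p\,e^{\eta l_t^p}.
$$

### 3.3 Regret Analysis of HUCB

**Theorem 2.** *If $0<\gamma\le1$ and $0<\eta\le2\gamma/n$, then*

$$
R(T)\le\sum_pw_*^pR^p(T)+\gamma T+\frac{(1-\gamma)\ln n}{\eta}. \tag{4}
$$

*In particular, under the tuning (1) with $0<k\le2$, inequality (2) holds, and its factor $2$ can be lowered to $1+\frac1{(e-2)k+1}$.*

One can also take $\eta=2\gamma/n$ and $\gamma=\min\{1,\sqrt{n\ln n/(2T)}\}$. The last two terms of (4) then total at most $\sqrt{2Tn\ln n}$.

The next result supplies a base bound that is valid under the master.

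**Theorem 3.** *Let base $p$ be linear with $\lambda\ge1$, and let the rewards follow meta-path $p$ with $\|\theta\|_2\le S$. Suppose that, for constants $\sigma\in(0,1)$ and $\alpha$ and all $t\le T$,*

$$
\sqrt{2\ln(1/\sigma)+\ln(\det A_t/\lambda^d)}+\sqrt\lambda\,S\ \le\ \alpha_t\ \le\ \alpha. \tag{5}
$$

*Then, for the benchmark $b_t^p=\mu_t^*$, one may take*

$$
R^p(T)=2\alpha\sqrt{\frac n\gamma}\sqrt{2Td\ln\Bigl(1+\frac T{\lambda d}\Bigr)}+\sigma T.
$$

The factor $\sqrt{n/\gamma}$ accounts for the rounds in which the master ignores base $p$. Fix $n,d,\lambda,S$, take $\sigma=1/T$, and use the smallest radii allowed by (5). Theorems 2 and 3 then give $R(T)=\tilde O(T^{3/4})$ under (1) with fixed $k\le2$. With $\gamma=T^{-1/3}$ and $\eta=2\gamma/n$, they give $R(T)=\tilde O(T^{2/3})$.

## 4 COUNTEREXAMPLES ON SYNTHETIC NETWORKS

This section explains the scope of Theorem 2 and is not needed for its proof. Both examples have a fixed HIN and deterministic rewards in $[0,1]$. They use linear bases with $\lambda=1$ and the radii of [10, Lemma 3] at $\sigma=1/T$.

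In this setting the hidden-feature terms of [10] vanish. For bounded $\|\theta\|_2$, the radii are $O(d\ln T)$, and the stand-alone bound of [10, Theorem 4] is

$$
O\bigl(d^{3/2}\sqrt T\,\ln^{3/2}T\bigr). \tag{6}
$$

**Proposition 4.** *For every sufficiently large $k$, there is an instance with $n=2$, $T=\lfloor k\rfloor$, and $\sum_pw_*^pR^p(T)=0$ on which the tuning (1) gives $R(T)=\Omega(T^{5/6}/\ln T)$. Hence (2) fails.*

**Proposition 5.** *Fix $k>0$. There are instances with $T\to\infty$, whose rewards follow every meta-path, on which $R(T)=(1-o(1))T$. On these instances, the right side of (2) is $o(T)$ if the stand-alone bound (6) is used for $R^p(T)$.*

## 5 PROOFS OF THEOREMS AND PROPOSITIONS

### 5.1 Proof of Theorem 2

For $x\ge0$, convexity gives the trapezoid bound $e^x-1=\int_0^xe^y\,dy\le x(1+e^x)/2$. Equivalently,

$$
(1-x/2)(e^x-1)\le x.
$$

Fix a round $t$. Put $x=\eta r_t/s_t$, and let $Q=\sum_{p\in I_t}w_{t-1}^p/W_{t-1}$. The update multiplies a fraction $Q$ of the total weight by $e^x$, so $W_t/W_{t-1}=1+Q(e^x-1)$.

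The set $I_t$ is nonempty, and $\gamma/n\ge\eta r_t/2=s_tx/2$. Therefore

$$
(1-\gamma)Q\le s_t-\gamma/n\le s_t(1-x/2).
$$

Using $\ln(1+y)\le y$, we obtain

$$
(1-\gamma)\ln\frac{W_t}{W_{t-1}}\le(1-\gamma)Q(e^x-1)\le s_t(1-x/2)(e^x-1)\le s_tx=\eta r_t. \tag{7}
$$

Sum (7) over $t$. Since $W_0=1$ and $W_T\ge w_T^p=\frac1n\exp(\eta\sum_tl_t^p)$, every $p$ satisfies

$$
(1-\gamma)\Bigl(\sum_tl_t^p-\frac{\ln n}\eta\Bigr)\le\sum_tr_t.
$$

When $a_t^p$ is played, $l_t^p$ is its reward divided by its probability of being played. Otherwise $l_t^p=0$. Thus $\mathbb E[l_t^p\mid\mathcal H_t]=\mu_t(a_t^p)\le1$, and taking expectations gives

$$
\mathbb E\sum_t\bigl(\mu_t(a_t^p)-r_t\bigr)\le\gamma T+\frac{(1-\gamma)\ln n}\eta.
$$

Add the inequality of Definition 1 and average with weights $w_*^p$. By (3), the result is (4).

For the tuning (1), put $\kappa=(e-2)k+1$ and $D=\sqrt{\kappa Tn\ln n/k}$. Then $\gamma T\le D/\kappa$. The last term of (4) is zero if $\gamma=1$, and otherwise it is at most $n\ln n/(k\gamma)=D$. The two terms total at most $(1+1/\kappa)D\le2D$. □

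### 5.2 Proof of Theorem 3

We use the following result [1, Theorem 2]. For ridge regression with predictable features, conditionally 1-sub-Gaussian noise, and $\|\theta\|_2\le S$, with probability at least $1-\sigma$ the error $\|\hat\theta_t-\theta\|_{A_t}$ is at most the left side of (5) for all $t$. The result applies because, given $\mathcal H_t$ and $a_t$, the noise is centered and lies in an interval of length one.

Write $h_t(a)=\|z_t(a)\|_{A_t^{-1}}\le1$. On the event above, the recommendation rule gives

$$
\mu_t^*\le z_t(a_t^p)^\top\hat\theta_t+\alpha_th_t(a_t^p)\le\mu_t(a_t^p)+2\alpha\,h_t(a_t^p).
$$

The expected regret of base $p$ is therefore at most $2\alpha\,\mathbb E\sum_th_t(a_t^p)+\sigma T$.

Given $\mathcal H_t$, the arm $a_t^p$ is played with probability at least $\gamma/n$. Also, $y\le2\ln(1+y)$ on $[0,1]$, and $\det A_{t+1}=(1+h_t(a_t)^2)\det A_t$. Hence

$$
\frac\gamma n\,\mathbb E\sum_th_t(a_t^p)^2\le\mathbb E\sum_th_t(a_t)^2\le2\,\mathbb E\ln\frac{\det A_{T+1}}{\lambda^d}\le2d\ln\Bigl(1+\frac T{\lambda d}\Bigr).
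$$

The last step applies the AM–GM inequality to the eigenvalues of $A_{T+1}$. The Cauchy–Schwarz inequality finishes the proof. □

### 5.3 Proof of Proposition 4

Both counterexamples use meta-paths of the form user→arm→attribute→arm. Each meta-path has its own attribute type, and each arm has exactly one attribute of each type. Meta-path $p$ thus partitions the arms into classes, which we may choose freely. Its features are

$$
z(a)=\beta\,\mathbf x_a+(1-\beta)\cdot(\text{mean context of the class of }a).
$$

**The instance.** Take $d=1$, $\beta=1/2$, and three arms with contexts $1,1,-1$. Only arms 1 and 2 are offered, and they pay $1$ and $1/2$. Meta-path $p\in\{1,2\}$ isolates arm $p$ and groups the other two arms. It therefore gives feature $1$ to arm $p$ and feature $1/2$ to the other offered arm.

Since $\hat\theta_t\ge0$, base $p$ always recommends arm $p$. The rewards follow meta-path 1, so we take $w_*=(1,0)$ and $R^1(T)=0$. With $T=\lfloor k\rfloor$, we have $\eta=\Theta(T^{-1/2})$ and $\gamma=\Theta(T^{-3/2})$. The right side of (2) is $O(\sqrt T)$.

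**Arm 2 becomes rare.** Let $X_t=\ln(w_t^1/w_t^2)$. It rises by $\eta/\pi_t^1$ with probability $\pi_t^1$, and otherwise falls by $\eta/(2\pi_t^2)$. Hence $X_t-\eta t/2$ is a martingale starting at zero.

Let $b=\frac23\ln T$ and $t_0=\lfloor T/4\rfloor$, and let $\tau$ be the first exit time of $X$ from $(-1,b)$. While $X>-1$, arm 1 has probability at least $1/4$, so upward steps are at most $4\eta\le1$. Optional stopping gives

$$
0\le\frac\eta2\,\mathbb E[\tau\wedge t_0]=\mathbb E X_{\tau\wedge t_0},\qquad\text{where } X_{\tau\wedge t_0}\le b+1.
$$

It follows that $\Pr(X_{\tau\wedge t_0}>-1)\ge1/(b+2)$ and $\Pr(\tau>t_0)\le2(b+1)/(\eta t_0)$. So, with probability $\Omega(1/\ln T)$, the process enters $[b,b+1]$ by round $t_0$.

**One update locks in arm 2.** During the next $\lfloor1/\eta\rfloor$ rounds, and until arm 2 is played, $X$ stays in $[b,b+5]$. In each such round arm 2 has probability $\Theta(T^{-2/3})$. It is therefore played in this window with probability $\Omega(T^{-1/6})$, and that play lowers $X$ by $\Theta(T^{1/6})$.

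From then until arm 1 is next played, arm 1 has probability at most $e^X+\gamma/2=O(T^{-3/2})$ per round. With probability $1-o(1)$, arm 2 is thus played in all remaining rounds, of which there are at least $T/2$. Each costs $1/2$, so $R(T)=\Omega(T^{5/6}/\ln T)$. □

### 5.4 Proof of Proposition 5

**The instance.** Let $m$ be a large multiple of 6, and put

$$
n=m^3,\qquad T=mn/6,\qquad d=m+2,\qquad\beta=1/T.
$$

For each $p\le n$ and $i\le m$, there is a pair of *decoys* owned by $p$, with contexts $\pm\mathbf e_i$ and reward 0. There is also a pair of *good arms*, with contexts $(\mathbf e_{m+1}\pm\mathbf e_{m+2})/\sqrt2$ and reward 1. All arms are always offered.

Meta-path $p$ isolates each of its own decoys and makes every other pair a class. Its features are:

- $\pm\mathbf e_i$ for its own decoys;
- $\pm\beta\mathbf e_i$ for the other decoys;
- $(\mathbf e_{m+1}\pm\beta\mathbf e_{m+2})/\sqrt2$ for the good arms.

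The rewards follow every meta-path, with $\theta=\sqrt2\,\mathbf e_{m+1}$.

**No base finishes exploring.** Until a good arm is played, the master samples uniformly. Every base then has $\hat\theta_t=0$ and a diagonal $A_t$, so it recommends an arm maximizing $\|z(a)\|^2_{A_t^{-1}}$.

This quantity is at least $1/(1+T\beta^2)=T/(T+1)$ on any unplayed pair of the base's own decoys. It is at most $\beta^2$ on other decoys, and it equals $(1+\beta^2)/2$ on good arms. A base with an unplayed pair therefore recommends one of its own decoys. By induction, only decoys are played as long as every base has been sampled fewer than $m$ times.

Couple the master's choices with $T$ independent uniform draws until a good arm is played. The probability that some base is drawn at least $m$ times is at most

$$
n\binom Tm n^{-m}\le n(e/6)^m\to0.
$$

Hence $R(T)=(1-o(1))T$, where $T=m^4/6$. Both (6) and $\sqrt{Tn\ln n}$ are $O(m^{7/2}\ln^{3/2}m)=o(T)$. □

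## 6 RELATED WORK

The model, the HUCB algorithm, and the split into base regret and master regret are due to Zhang, Xie, and Lui [10]. Our analysis also draws on two other lines of work.

**Exponential weights with bandit feedback.** Tracking the total weight and using unbiased reward estimates come from Auer et al. [5]. The closest result to (4) is due to Audibert and Bubeck [4]; see also [3, Appendix F.2]. For reward-based Exp3 with $n$ arms and $\eta\le5\gamma/(4n)$, they bound the regret by $\gamma G_{\max}+\ln n/\eta$, where $G_{\max}$ is the total reward of the best arm. The form of (4), and the insight that exploration can pay for the second-order error, are therefore theirs. Their argument first isolates that error and then controls it. The usual proof for loss-based Exp3 [6] also uses a quadratic expansion and a second moment, and it concerns a different update from that of HUCB. Inequality (7) produces no such error term.

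The scalar inequality in Section 5.1 is classical. Neu [8] uses its equivalent form $z/(1+z/2)\le\ln(1+z)$ to prove concentration of implicit-exploration loss estimates. We apply it to the total weight under explicit exploration. We do not know of an earlier appearance of (7).

**Combining bandit algorithms.** Agarwal et al. [2] stress that a base may perform much worse under a master than alone, because it is starved of feedback. Proposition 5 exhibits this effect in HUCB, even though all feedback is shared and every base model is correct. The $T^{2/3}$ rate caused by uniform exploration appears in Maillard and Munos [7]. Theorem 3 is the optimism and determinant argument of Abbasi-Yadkori et al. [1], combined with the sampling floor $\gamma/n$.

## 7 CONCLUSION

The HUCB guarantee follows by summing the deterministic inequality $(1-\gamma)\ln(W_t/W_{t-1})\le\eta r_t$ and taking one expectation. This proves (2), with a smaller constant, for all $0<k\le2$ and arbitrary base algorithms whose regret is measured during the run. The inequality is false for unrestricted $k$ and for stand-alone base bounds. We have not determined the largest $k$ for which it holds.
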